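# MINIMAXITY OF THE EMPIRICAL DISTRIBUTION FUNCTION AMONG MONOTONE ESTIMATORS: THE NUMBER OF INTERVALS NEEDED IS OF ORDER $n$

Claude

*Autonomous unpublished manuscript*

A distribution function is to be estimated from $n$ observations under the weighted Cramér–von Mises loss, by an estimator that is monotone in each observation. Yu and Chow proved that the empirical distribution function is minimax, using uniform distributions on unions of unboundedly many intervals. We show that $Cn$ intervals already give exact minimaxity for every $n$, and that $n/100$ intervals do not when $n$ is large. We also give a three-parameter family on which the minimax risk is exactly $1/n$ among monotone estimators and $O(n^{-2}\log n)$ among all estimators.

*Key words and phrases.* Minimaxity within a class, Cramér–von Mises loss, monotone estimator, least favorable prior, Ramsey's theorem, Poisson process.

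## 1. Introduction

This paper determines how far the parameter space in the minimax theorem of Yu and Chow (1991) can be reduced. The decision problem is that of Aggarwal (1955).

Let $X_1,\dots,X_n$ be a sample from a continuous distribution function $F$, with order statistics $Y_1\le\dots\le Y_n$. An estimator is a Borel function $d(\vec x,t)$ with values in $[0,1]$ that is nondecreasing in $t$. Its risk is

$$R(F,d)=E\int\frac{(d(\vec X,t)-F(t))^2}{F(t)(1-F(t))}\,dF(t). \tag{1.1}$$

We call $d$ *monotone* if

$$d(\vec x,t)\text{ is nonincreasing in each of }x_1,\dots,x_n. \tag{1.2}$$

This is condition (1.7) of Yu and Chow. It says that larger data give a stochastically larger estimate. For a family $\mathcal F$ of distributions, put

$$\rho_n(\mathcal F)=\inf_{d\text{ monotone}}\ \sup_{F\in\mathcal F}R(F,d).$$

The empirical distribution function (EDF) $\hat F$ is monotone and has constant risk $1/n$, so $\rho_n(\mathcal F)\le1/n$. Finally, let $\mathcal U_K$ be the family of uniform distributions on unions of at most $K$ subintervals of $(0,1)$.

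Asymptotic minimaxity of $\hat F$ goes back to Dvoretzky, Kiefer and Wolfowitz (1956), and Millar (1979) extended it to many nonparametric subfamilies. For fixed $n$, Yu and Chow (1991) showed that a monotone estimator is nearly invariant under some member of some $\mathcal U_K$. Their $K$ tends to infinity as the error tends to zero, so their argument gives $\lim_{K\to\infty}\rho_n(\mathcal U_K)=1/n$. Minimaxity of best invariant estimators was later proved for other losses by Yu (1992), Yu and Phadia (1992) and Jafari Jozani, Leblanc and Marchand (2014), with all continuous distributions as the parameter space. We know of no earlier result on whether a finite $K$ is enough.

Our main result is that the limit is reached at a finite $K$, and that the least such $K$ has order $n$. For an absolute constant $C$,

$$\begin{aligned}
\rho_n(\mathcal U_K)&=\frac1n&&\text{if }K\ge Cn,\\
\rho_n(\mathcal U_K)&\le\frac1n-\frac1{100n^2}&&\text{if }K\le n/100\text{ and }n\text{ is large}.
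\end{aligned} \tag{1.3}$$

The first line cannot be obtained by making every estimator nearly invariant (Remark 2.1). Indeed, with $Cn$ intervals a fixed proportion of the observations share an interval with a neighbor, and interpolating between such neighbors reduces the risk. The idea is to pay for this gain with a loss. We arrange the gaps between the intervals at random, so that the configurations at which a monotone estimator is larger tend to occur when $F(t)$ is smaller. We then show that the loss outweighs the gain for every monotone estimator.

Three of our tools come from elsewhere. Lemma 1 is the Hunt–Stein averaging argument [see Kiefer (1957)]. The use of Ramsey's theorem and of widely separated gaps to remove numerical information appears in Moran, Snir and Manber (1985) and Gravin, Sun and Tang (2023), respectively. Improving on the EDF by interpolation is an idea of Read (1972).

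Section 2 states two preliminary theorems and proves (1.3). Section 3 proves the preliminary theorems. Section 4 treats a three-parameter family with and without condition (1.2).

## 2. Minimaxity results under condition (1.2)

Write

$$\sigma=\sigma(p)=p(1-p),\qquad b_k(p)=\binom nkp^k(1-p)^{n-k}.$$

Then $b_k'=b_k\,(k-np)/\sigma$, and $\int_0^1b_k'=0$ for $1\le k\le n-1$. Let $Q$ be the quantile function of $F$, and represent $X_i=Q(U_i)$ with $U_i$ uniform. We write $E_{p,k}$ for expectation given that exactly $k$ of the $U_i$ are below $p$. For $b>0$, let $F_{a,b}$ be the law of $a+bX_1$.

**LEMMA 1.** *Let $d$ be monotone. There is a symmetric, coordinatewise nonincreasing $g:\mathbb R^n\to[0,1]$, with $g(sy)=g(y)$ for $s>0$, such that for every absolutely continuous $F$,*

$$\sup_{a,b}R(F_{a,b},d)\ge\frac1n+\frac2n\sum_{k=1}^{n-1}\int_0^1b_k'(p)\,E_{p,k}\,g\big(\vec X-Q(p)\vec1\big)\,dp. \tag{2.1}$$

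*If $F$ has bounded support, the supremum may be restricted to those $F_{a,b}$ supported in $(0,1)$.*

PROOF. By Jensen's inequality we may take $d$ symmetric in $\vec x$. Let $a$ and $\log b$ be independent and uniform on $(1/3,2/3)$ and $(-2h,-h)$. Put $d_h(\vec x,t)=E\,d(a\vec1+b\vec x,a+bt)$. The laws of $(a+bt,bs)$ and $(a,b)$ differ in total variation by at most $3|t|e^{-h}+|\log s|/h$. Hence

$$d_h(t\vec1+sy,t)-d_h(y,0)\to0\qquad(h\to\infty).$$

By Helly selection, a subsequence of $d_h(\cdot,0)$ converges a.e. to a nonincreasing, right-continuous $g$. For each $s$ we have $g(sy)=g(y)$ a.e., hence everywhere by right continuity. Along the subsequence, $d_h(\vec x,t)\to g(\vec x-t\vec1)$ a.e. By Jensen's inequality and Fatou's lemma, the left side of (2.1) is at least the risk of this limit at $F$. If $F$ has bounded support, all the $F_{a,b}$ involved are supported in $(0,1)$ once $h$ is large.

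Monotonicity and homogeneity make $g$ constant on the open positive orthant and on the open negative orthant. So the contributions of $k=0$ and $k=n$ to its risk are either infinite or equal to those of $\hat F$. For the other $k$, use

$$(g-p)^2\ge(k/n-p)^2+2(g-k/n)(k/n-p).\qquad\square$$

We next describe what $g$ can see when the gaps in the support have very different sizes.

A *cut system* $\mathcal C$ is a finite set of points of $(0,1)$, called cuts, with distinct real labels. Cuts will become gaps in the support, and a smaller label will mean a much longer gap. Fix $p$. A point $U_i$ is *near* if no cut separates it from $p$, and *far* otherwise. Give each far point the least label of a cut between it and $p$. List the far points by increasing label, writing $\mathsf L$ for a point below $p$ and $\mathsf R$ for a point above $p$. Ties occur only on the same side of $p$, so this defines a word $\omega$. Let $z$ be the vector of differences $U_i-p$ for the near points.

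Consider functions $\gamma(\omega;z)\in[0,1]$, defined for words $\omega$ of length $q\le n$ and $z\in\mathbb R^{n-q}$, measurable and symmetric in $z$. We omit $z$ when $q=n$. Call $\gamma$ *ordered* if, for a.e. $z$,

$$\gamma(\omega\mathsf{RL}\omega';z)\le\gamma(\omega\mathsf{LR}\omega';z), \tag{2.2}$$

$$\gamma(\omega\mathsf R^j\mathsf L^i)\le\gamma(\omega;z)\le\gamma(\omega\mathsf L^i\mathsf R^j), \tag{2.3}$$

where $i$ and $j$ are the numbers of negative and positive entries of $z$. Put $\gamma_k(p;\mathcal C)=E_{p,k}\,\gamma(\omega;z)$.

**THEOREM 1.** *For every monotone $d$ there is an ordered $\gamma$ such that, for every $K$ and every cut system $\mathcal C$ with fewer than $K$ cuts,*

$$\sup_{F\in\mathcal U_K}R(F,d)\ge\frac1n+\frac2n\sum_{k=1}^{n-1}\int_0^1b_k'(p)\,\gamma_k(p;\mathcal C)\,dp. \tag{2.4}$$

**THEOREM 2.** *There is an absolute constant $C$ with the following property. For each $n$ there is a random cut system $\mathcal C$, always with fewer than $Cn$ cuts, such that*

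$$E\int_0^1b_k'(p)\,\gamma_k(p;\mathcal C)\,dp\ge0$$

*for every ordered $\gamma$ and every $1\le k\le n-1$.*

Both are proved in Section 3. Together they give the first line of (1.3).

**THEOREM 3.** *For every $n\ge1$ and $K\ge Cn$, the EDF is minimax over $\mathcal U_K$ among monotone estimators.*

PROOF. Average (2.4) over the cut system of Theorem 2. $\square$

REMARK 2.1. For $n\ge2$ and fixed $K$, Yu and Chow's approximation by invariant estimators fails on $\mathcal U_K$. Take the monotone estimator that rises linearly from 0 at $Y_1$ to 1 at $Y_n$, and draw $t$ from $F$. With probability at least $K^{-n}$, the sample and $t$ fall in one interval. Given this and $Y_1<t<Y_2$, the estimate has a continuous law that does not depend on $F$, whereas an invariant estimator is constant.

The next theorem shows that the order $n$ cannot be lowered.

**THEOREM 4.** *There are monotone estimators $d_n$, equivariant under location and scale, such that for all large $n$,*

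$$R(F,d_n)\le\frac1n-\frac1{100n^2}\qquad\text{for all }F\in\mathcal U_K,\ K\le n/100. \tag{2.5}$$

*For each fixed absolutely continuous $F$, the same bound holds for $n\ge n_1(F)$.*

PROOF. Put $\eta=0.3\,n^{-3}$ and $a_k=(k-1)(n-k-1)$. For $Y_k\le t<Y_{k+1}$ and $1\le k\le n-1$, let

$$d_n(t)=\frac kn+\eta a_k\frac{t-Y_k}{Y_{k+1}-Y_k}.$$

Elsewhere let $d_n=\hat F$. This estimator spreads mass $\eta a_k\le1/n$ from $Y_{k+1}$ uniformly over $[Y_k,Y_{k+1}]$, so it is monotone.

Expand the square in (1.1). Since $\int b_k/\sigma=n/(k(n-k))$, the quadratic term is at most $\eta^2n^4/6$.

For the linear term, use the joint density of $(u,v)=(F(Y_k),F(Y_{k+1}))$. With $\Delta=v-u$, the binomial theorem gives

$$\begin{aligned}
&\sum_ka_k\frac{n!\,u^{k-1}(1-v)^{n-k-1}}{(k-1)!\,(n-k-1)!}(k-np)\\
&\qquad=\frac{n!}{(n-4)!}\,u(1-v)(1-\Delta)^{n-5}\big[(2-np)(1-\Delta)+(n-4)u\big].
\end{aligned}$$

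Substitute $u=p-x/n$ and $v=p+y/n$. Then

$$R(F,d_n)\le1/n+2\eta nT_n+\eta^2n^4/6,$$

where

$$T_n=\frac{n!}{(n-4)!\,n^4}\iiint r\,\frac{u(1-v)}{\sigma}(1-\Delta)^{n-5}\Big[2(1-2p)(1-\Delta)+\Big(1-\frac4n\Big)\big(py-(1-p)x\big)\Big]dx\,dy\,dp.$$

Here $r=(Q(p)-Q(u))/(Q(v)-Q(u))$, and the domain is $0<u<p<v<1$. The coefficient of $r$ is at most $(2+x+y)e^{-(1-5/n)(x+y)}$ in absolute value.

If $r$ is replaced by $x/(x+y)$, dominated convergence gives the limit

$$\int_0^1\Big[(1-2p)+\frac p3-\frac{2(1-p)}3\Big]dp=-\frac16.$$

For $F\in\mathcal U_K$ we have $r=x/(x+y)$ unless $[u,v]$ contains a jump of $Q$. For given $x,y$, this excludes a set of $p$ of measure at most $K(x+y)/n$. Since $\iint(x+y)(2+x+y)e^{-x-y}\,dx\,dy=10$, we get

$$T_n\le-\tfrac16+\tfrac1{10}+o(1)\le-\tfrac1{20}$$

for large $n$, uniformly in $F$. This gives (2.5).

For a fixed absolutely continuous $F$, we have $0<Q'(p)<\infty$ for a.e. $p$. Then $r\to x/(x+y)$ and $T_n\to-1/6$. $\square$

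## 3. Proofs of Theorems 1 and 2

PROOF OF THEOREM 1. Take $g$ from Lemma 1. For a word $\omega$ of length $q$ and scales $s_1>\dots>s_{q+1}$, consider the function

$$z\mapsto g(\pm s_1,\dots,\pm s_q,\ s_{q+1}z), \tag{3.1}$$

with sign $-$ for $\mathsf L$ and $+$ for $\mathsf R$. It lies in the unit ball of $L^\infty(\mathbb R^{n-q})$, which is compact and metrizable in the weak-* topology.

Ramsey's theorem says that a finite coloring of the $(q+1)$-subsets of $\mathbb N$ is constant on the $(q+1)$-subsets of some infinite set. Apply it to finer and finer finite covers of the ball, for each of the finitely many words, and diagonalize. We get a subsequence $(s_j)$ of $(1/j!)$ such that (3.1), evaluated at $s_{j_1}>\dots>s_{j_{q+1}}$, converges as $j_1\to\infty$. Call the limit $\gamma(\omega;\cdot)$.

Changing $\mathsf{RL}$ to $\mathsf{LR}$ moves both points to the left, which gives (2.2). For the upper bound in (2.3), use indices at least $3n$ apart. Move the negative entries of $s_{j_{q+1}}z$ to distinct scales just above $s_{j_{q+1}}$, and the positive entries to distinct scales just below it. Since $s_{j+1}/s_j\to0$, all these moves are eventually to the left, for each fixed $z$ with nonzero entries. The lower bound is symmetric. So $\gamma$ is ordered.

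Now put $r_j=s_{3nj}$, and let $j(x)$ be the rank of the label of the cut $x$. Define

$$Q_h(u)=r_{h+|\mathcal C|+1}\,u+\sum_{x\in\mathcal C,\ x<u}r_{h+j(x)}.$$

This is the quantile function of a uniform distribution on $|\mathcal C|+1$ intervals.

For the near points, the differences $Q_h(U_i)-Q_h(p)$ form the vector $r_{h+|\mathcal C|+1}z$. For large $h$, a far point is at distance between $r$ and $2r$ from $Q_h(p)$, where $r$ is the longest gap in between. So the far points can all be moved left, or all be moved right, to distinct neighboring scales $s_j$ without changing the word. This bounds $g$ above and below by functions of the form (3.1), both converging to $\gamma(\omega;\cdot)$.

Given the cells of $\mathcal C$ in which the $U_i$ fall, $z$ has a density. Hence $E_{p,k}\,g\to\gamma_k(p;\mathcal C)$ for every $p\notin\mathcal C$. Now (2.1) and dominated convergence give (2.4). $\square$

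The proof of Theorem 2 is longer. We construct the cut system, condition on the cell containing $p$, and compare the gain and the loss in Lemma 2.

**The cut system.** Let $\kappa$ and $n_0$ be large absolute constants, chosen in that order. Put

$$N=\max(n,n_0),\qquad\delta=N^{-1/8},\qquad M=\lfloor N^{1/16}\rfloor.$$

Until $\kappa$ is fixed, the constants $c,C>0$ and those in $O(\cdot)$ are absolute and do not depend on $\kappa$ or $n_0$. Define

$$\lambda(u)=\frac1{\sigma(u)\log^2\sigma(u)},\qquad m(u)=\kappa n\log^2\sigma(u)+\sqrt N\,\lambda(u).$$

Both are integrable on $(0,1)$. Put $\Lambda=\int_0^1\lambda$. Note that

$$\sigma\lambda\le1,\qquad|\lambda'|/\lambda\le3/\sigma,\qquad|m'|/m\le3/\sigma. \tag{3.2}$$

So on $|u-p|\le\sigma(p)/2$, both $\lambda$ and $m$ stay within constant factors of their values at $p$.

Let $\Pi^-,\Pi^+,\Pi^0$ be independent Poisson processes on $(0,1)$ with intensities $\lambda$, $\lambda$ and $m-2\lambda$. Let $\xi=\pm\frac12$ with equal probabilities, independently. The cuts are the points of all three processes. Put

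$$A(u)=|\Pi^-\cap(0,u)|,\qquad B(v)=\xi+|\Pi^+\cap(v,1)|,$$

and give the cut $x$ the label

$$\min\{A(x)+x/2,\ B(x)+(1-x)/2\}.$$

The first expression is strictly increasing in $x$, the second is strictly decreasing, and their ranges are disjoint. So the labels are distinct.

Let $u<p<v$ be far points, and let $x$ and $y$ be the first and last cuts in $(u,v)$. Then $x<p<y$, $A(x)=A(u)$ and $B(y)=B(v)$. The least label in $(u,v)$ is the smaller of $A(u)+x/2$ and $B(v)+(1-y)/2$. Therefore

$$u\text{ precedes }v\text{ in the word}\iff A(u)<B(v). \tag{3.3}$$

The number of cuts is unbounded for now. We truncate it at the end.

Fix $k$, put $k'=n-k$, and fix an ordered $\gamma$. When $k$ points are below $p$, the values of $\gamma$ lie between $\gamma(\mathsf R^{k'}\mathsf L^k)$ and $\gamma(\mathsf L^k\mathsf R^{k'})$. If these are equal, the integral in Theorem 2 is zero. Otherwise, since $\int b_k'=0$, we may rescale them to be 0 and 1. Put

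$$G(p)=E\,\gamma_k(p;\mathcal C),\qquad J=\{p:b_k(p)\ge N^{-2}\}.$$

The set $J$ is an interval. We shall show that $G$ is very close to a decreasing function on $J$.

Let $p\in J$ and write $m=m(p)$. Since $b_k\le n\min(p,1-p)$, both $p$ and $1-p$ are at least $N^{-3}$. This and Bernstein's inequality give

$$\sigma m\ge c\sqrt N/\log^2N\ge N^{1/4},\qquad|k-np|\le n\sigma/2+C\log N. \tag{3.4}$$

Call $p$ *central* if $n\sigma>N^{1/4}$. The expected number of near points is governed by

$$\varepsilon=\frac1m\Big(\frac kp+\frac{k'}{1-p}\Big)\le\frac{C(n\sigma+\log N)}{\sigma m}.$$

By (3.4) and the definition of $m$,

$$\varepsilon\le\frac{C\sigma\lambda(p)}\kappa+O(\delta),\qquad\text{and}\qquad\varepsilon=O(\delta)\ \text{ if }p\text{ is not central}. \tag{3.5}$$

In particular, $\varepsilon$ is small when $\kappa$ and $n_0$ are large.

**Conditioning on the cell of $p$.** Let $p-x$ and $p+y$ be the cuts adjacent to $p$. Let $i$ and $j$ be the numbers of near points below and above $p$, and write $\ell=(x,y,i,j)$.

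For $\alpha\le\beta$, define $H_\ell(\alpha,\beta)=E\,\gamma(\omega;z)$, where independently:

- $\omega$ is formed by rule (3.3) from $k-i$ uniform points on $(0,\alpha)$ and $k'-j$ uniform points on $(\beta,1)$;
- $z$ consists of $i$ uniform points on $(-x,0)$ and $j$ uniform points on $(0,y)$.

Poisson processes are independent on disjoint sets, so the conditional mean of $\gamma$ given $\ell$ is $H_\ell(p-x,p+y)$. When $i=j=0$, the function $H_\ell$ does not depend on $\ell$, and we call it $H$.

In the experiment defining $H(\alpha,\beta)$, order the points as $u_1>\dots>u_k$ and $v_1<\dots<v_{k'}$. Put $\vec A=(A(u_l))_l$ and $\vec B=(B(v_l))_l$, and let $\gamma[\vec A,\vec B]$ be the value of $\gamma$ at the resulting word. By (2.2), it is nonincreasing in $\vec A$ and nondecreasing in $\vec B$. Let $e_l$ be the vector with first $l$ entries 1 and the rest 0.

For central $p$, (3.4) gives $k\ge np/3$ and $k'\ge n(1-p)/3$, so $k,k'\ge M$. For such $p$ put

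$$\theta=E\big(\gamma[\vec A,\vec B+e_M]-\gamma[\vec A+e_M,\vec B]\big),\qquad\text{computed at }\alpha=\beta=p.$$

The next lemma shows that this one number controls both the effect of the near points and the rate at which $H$ decreases.

**LEMMA 2.** *Each $H_\ell$ has continuous nonpositive partial derivatives, locally bounded uniformly in $\ell$. Let $p\in J$, and let $\ell$ satisfy*

$$x,y\le\delta\sigma,\qquad i,j\le M. \tag{3.6}$$

*Put $\alpha=p-x$, $\beta=p+y$ and $S=-(\partial_\alpha+\partial_\beta)H(\alpha,\beta)$. Then:*

(i) $|H(\alpha,\beta)-H(p,p)|=O(\delta)$ *and* $\sigma S\ge c/\log^2N$.

(ii) *If $p$ is central,* $S\ge c\lambda(p)(\theta-C\delta)$.

(iii) *If $p$ is central,* $|H_\ell(\alpha,\beta)-H(p,p)|\le e^\Lambda\theta+O(\delta)$.

PROOF. Reflection interchanges left and right and replaces $\gamma$ by $1-\gamma$, so we treat the left side only.

Hold the ratios $u_l/\alpha$ and the points $v_l$ fixed, and put $u_{k+1}=0$. The numbers of points of $\Pi^-$ in the intervals $(u_{l+1},u_l)$ are independent Poisson variables. The mean of the $l$th has $\alpha$-derivative $\nu_l-\nu_{l+1}$, where $\nu_l=u_l\lambda(u_l)/\alpha$ and $\nu_{k+1}=0$. One more point in the $l$th interval changes $\vec A$ to $\vec A+e_l$. Let

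$$t_l=E\big(\gamma[\vec A,\vec B]-\gamma[\vec A+e_l,\vec B]\ \big|\ \vec u,\vec v\big),\qquad0=t_0\le t_1\le\dots\le t_k\le1.$$

Differentiating the Poisson probabilities and summing by parts, we get for each $q\le k$

$$-\partial_\alpha H=E\sum_{l=1}^k\nu_l(t_l-t_{l-1})\ge E\Big(t_q\min_{l\le q}\nu_l\Big). \tag{3.7}$$

The same calculation applies to $H_\ell$ and proves the first assertion.

(i) After rescaling $(0,\alpha)$ to $(0,1)$, the process $\Pi^-$ has intensity $\alpha\lambda(\alpha s)$. By (3.2), the $\alpha$-derivative of this intensity has $L^1$ norm at most $C/\sigma(\alpha)$. This gives the following fact.

$$\begin{gathered}\text{Moving }\alpha\text{ and }\beta\text{ within }\delta\sigma\text{ of }p\text{ changes the joint law of the}\\ A\text{- and }B\text{-values of the uniform points by }O(\delta)\text{ in total variation.}\end{gathered} \tag{3.8}$$

It holds for any numbers of points, and it implies the first claim of (i).

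If $\Pi^-$ and $\Pi^+$ are empty and $\xi=\frac12$, adding $e_k$ to $\vec A$ changes the word from $\mathsf L^k\mathsf R^{k'}$ to $\mathsf R^{k'}\mathsf L^k$. So $t_k\ge\frac12e^{-2\Lambda}$. With probability at least $\frac12$ we have $u_k\ge\alpha/(2n)$, and then every $\nu_l$ is at least $c/(p\log^2N)$. By (3.7), $-\partial_\alpha H\ge c/(p\log^2N)$. Adding the reflected bound proves the second claim.

(ii) The number of $u_l$ within $\delta\sigma$ of $\alpha$ is binomial with mean at least $n\sigma\delta/3\ge N^{1/8}/3$. By Chebyshev's inequality,

$$P(u_M<\alpha-\delta\sigma)=O(\delta). \tag{3.9}$$

Off this event, $\nu_l\ge c\lambda(p)$ for $l\le M$. Apply (3.7) with $q=M$, add the reflected bound, and use (3.8).

(iii) Work in the experiment defining $H(p,p)$. Let $\omega^\circ$ be the word formed after deleting $u_1,\dots,u_i$ and $v_1,\dots,v_j$. Given $u_i$ and $v_j$ (with $u_0=v_0=p$), the remaining points are uniform on $(0,u_i)$ and $(v_j,1)$. By (3.8) and (3.9), the law of $\omega^\circ$ is within $O(\delta)$ of the law of the word in $H_\ell(\alpha,\beta)$.

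Let $\vec A^\infty$ be $\vec A$ with its first $i$ entries replaced by $+\infty$. By (2.3) and then (2.2),

$$H_\ell(\alpha,\beta)\ge E\,\gamma(\omega^\circ\mathsf R^j\mathsf L^i)-O(\delta)\ge E\,\gamma[\vec A^\infty,\vec B]-O(\delta).$$

It remains to bound the mean of $D=\gamma[\vec A,\vec B]-\gamma[\vec A^\infty,\vec B]\ge0$ when $i\ge1$.

By (3.9) and $\sigma\lambda\le1$, outside an event of probability $O(\delta)$ the first $i$ entries of $\vec A$ have a common value $a$. This is the largest entry of $\vec A$. Condition on $\xi$, $\Pi^-$ and the sample, and suppose that this is the case.

Then $D$ depends on $\vec B$ only through $\min(\vec B,a+\frac12)$. So $D$ is determined by reading $\Pi^+$ from right to left until $B$ first equals $a+\frac12$, or to the end if it never does. By the strong Markov property, with conditional probability at least $e^{-\Lambda}$ there is no further point of $\Pi^+$. On that event the values $a+1$ and $\infty$ give the same word, so $D=\gamma[\vec A,\vec B]-\gamma[\vec A+e_i,\vec B]$. The last difference is always nonnegative. Hence

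$$ED\le e^\Lambda E\big(\gamma[\vec A,\vec B]-\gamma[\vec A+e_i,\vec B]\big)+O(\delta)\le e^\Lambda\theta+O(\delta).$$

This bounds $H_\ell(\alpha,\beta)-H(p,p)$ from below. Reflection bounds it from above. $\square$

PROOF OF THEOREM 2. The density $f_p(\ell)$ of $\ell$ is the product of

$$m(p-x)\exp\Big(-\int_{p-x}^pm(u)\,du\Big)\binom ki\Big(\frac xp\Big)^i\Big(1-\frac xp\Big)^{k-i}$$

and the reflected expression in $(y,j)$. Integrals over $\ell$ below include sums over $i,j$ and are restricted to $x,y\le\sigma/2$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put

$$w_p(\ell)=\chi(x/\sigma)\chi(y/\sigma)f_p(\ell),\qquad\tilde G(p)=\int w_p(\ell)\,H_\ell(p-x,p+y)\,d\ell.$$

The total mass $\int w_p$ is the product of

$$1+\int_{1/4}^{1/2}\chi'(s)\exp\Big(-\int_{p-s\sigma}^pm(u)\,du\Big)ds$$

and its reflection. So by (3.4), for $p\in J$,

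$$|G-\tilde G|\le2e^{-c\sigma m}\le N^{-2},\qquad\sigma\Big|\frac d{dp}\int w_p\Big|=O(\delta). \tag{3.10}$$

Put $Z=1+m\,(x+y)+i+j$. Logarithmic differentiation of $f_p$, with (3.2) and $\varepsilon\le1$, gives

$$\sigma\,|\partial_pw_p|\le CZf_p.$$

On $(0,\sigma/2)$ the densities of $x$ and $y$ are at most $Cme^{-cmx}$ and $Cme^{-cmy}$. Given $x$ and $y$, the counts $i$ and $j$ are binomial with means at most $\varepsilon mx$ and $\varepsilon my$. Hence

$$\int Z^3f_p=O(1),\qquad\int_{i+j\ge1}Zf_p=O(\varepsilon),\qquad\int_{(3.6)\text{ fails}}Zf_p=O(\delta). \tag{3.11}$$

The last bound follows from the first, because $Z>\min(M,\delta\sigma m)=M$ when (3.6) fails.

Now differentiate $\tilde G$ with $\ell$ held fixed:

$$\sigma\tilde G'=\sigma\int\partial_pw_p\,\big(H_\ell-H(p,p)\big)+\sigma H(p,p)\frac d{dp}\int w_p+\sigma\int w_p\,(\partial_\alpha+\partial_\beta)H_\ell.$$

Set $\theta=0$ when $p$ is not central. We bound the three terms in turn.

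In the first term, those $\ell$ that violate (3.6) contribute $O(\delta)$, by (3.11). So do those that satisfy (3.6) with $i=j=0$, by Lemma 2(i). The rest contribute $O(\varepsilon)$ in general, and $O(\varepsilon\theta+\delta)$ for central $p$, by Lemma 2(iii). By (3.5), the first term is therefore at most $C\sigma\lambda(p)\theta/\kappa+O(\delta)$.

The second term is $O(\delta)$, by (3.10).

In the third term the integrand is nonpositive. Keep only those $\ell$ that satisfy (3.6) with $i=j=0$. They have $w_p$-mass at least $\frac12$, and we apply to them the average of the two lower bounds on $S$ in Lemma 2. Altogether,

$$\sigma\tilde G'\le\Big(\frac C\kappa-c\Big)\sigma\lambda(p)\theta-\frac c{\log^2N}+O(\delta).$$

Fix $\kappa$ so large that the bracket is negative, and then take $n_0$ large. We obtain $\tilde G'\le-c/\log^2N$ on $J$.

We have $\int_0^1|b_k'|\le2$, $\int_{J^c}|b_k'|=2N^{-2}$ and $\int_0^1b_k=1/(n+1)$. By (3.10) and integration by parts on $J$,

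$$\int_0^1b_k'G\ge\int_J(b_k-N^{-2})(-\tilde G')-\frac4{N^2}\ge\frac c{N\log^2N}-\frac4{N^2}. \tag{3.12}$$

Finally, the number of cuts is Poisson with mean $O(\kappa N)$. So for an absolute $C_1$, it is below $C_1N$ with probability at least $1-N^{-2}$. Condition on this event. That changes $G$ by at most $N^{-2}$, and the left side of (3.12) by at most $2N^{-2}$. The result is still positive if $n_0$ is large. The conditioned cut system depends on neither $k$ nor $\gamma$, and it has fewer than $C_1n_0n$ cuts. $\square$

## 4. A three-parameter family, with and without condition (1.2)

By Theorem 4, no single $\mathcal U_K$ makes the EDF minimax among monotone estimators for all $n$. Neither does any location–scale family with a density. Adding one shape parameter can be enough.

For a random variable $Z$ with a density, let $\mathcal T_Z$ be the family of laws of $a+be^{cZ}$, with $a\in\mathbb R$ and $b,c>0$. The three-parameter lognormal and Weibull families are of this form.

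**THEOREM 5.** (a) *For every such $Z$ and every $n\ge1$, $\rho_n(\mathcal T_Z)=1/n$.*

(b) *If $Z$ is uniform on $[0,1]\cup[2,3]$, there are estimators $d_n$, not required to satisfy (1.2), with*

$$\sup_{F\in\mathcal T_Z}R(F,d_n)=O(n^{-2}\log n).$$

PROOF. (a) Let $d$ be monotone and take $g$ from Lemma 1. Put $\varphi_k(r)=g(-r,\dots,-r,1,\dots,1)$, with $k$ negative entries. This is nondecreasing in $r>0$. Suppose the negative entries of $y$ are $k$ in number and lie in $[-l_2,-l_1]$, and the others lie in $[r_1,r_2]$. By monotonicity and homogeneity,

$$\varphi_k(l_1/r_2)\le g(y)\le\varphi_k(l_2/r_1).$$

Let $\zeta$ be the quantile function of $Z$, which is strictly increasing, and take $y_i=e^{c\zeta(U_i)}-e^{c\zeta(p)}$. Then $l_2/r_1\to0$ a.s. as $c\to\infty$. So $E_{p,k}\,g\to\varphi_k(0+)$, which does not depend on $p$. Every integral in (2.1) therefore tends to zero.

(b) Let $\Psi$ be the distribution function of $Z$. Write $T(z)=a+be^{cz}$ and $Y_i=T(Z_{(i)})$, and take $n\ge8$. Let $\hat k$ maximize $(Y_{k+1}-Y_1)/(Y_k-Y_1)$ over $n/4\le k\le3n/4$.

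Since $1/(1+e^s+e^{2s})$ maps $\mathbb R$ bijectively onto $(0,1)$, there is a unique function

$$\hat T(z)=Y_1+\hat b\int_0^ze^{\hat cs}\,ds,\qquad\hat b>0,\ \hat c\in\mathbb R,$$

with $\hat T(1)=Y_{\hat k}$ and $\hat T(3)=Y_n$. Let $d_n=\Psi\circ\hat T^{-1}$ on $[Y_1,Y_n]$, with $d_n=0$ below $Y_1$ and $d_n=1$ above $Y_n$. Direct integration shows that the loss is always at most

$$W=-\log F(Y_1)-\log(1-F(Y_n)),\qquad EW^2=O(\log^2n).$$

Let $\Omega$ be the event that every open interval of length $1/100$ in the support of $Z$ contains some $Z_i$, and that the EDF of the $Z_i$ is uniformly within $1/20$ of $\Psi$. Its complement has exponentially small probability, so it contributes an exponentially small amount to the risk.

On $\Omega$ we have $Z_{(1)}\le1/100$, and $Z_{(k)}\ge2/5$ for $k\ge n/4$. The function $\log(T(z)-Y_1)$ has derivative $c/(1-e^{-c(z-Z_{(1)})})$. By concavity of $1-e^{-cs}$, this derivative varies by a factor of at most 9 on $[2/5,3]$, whatever $c$ is. One spacing of the $Z_i$ is at least 1, its index lies in $[n/4,3n/4]$, and all others are at most $1/100$. Hence $Z_{(\hat k)}$ is the last point in $[0,1]$.

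Put $\epsilon=\max(Z_{(1)},\,1-Z_{(\hat k)},\,3-Z_{(n)})$ and $\phi=\hat T^{-1}\circ T$. Then $|\phi(z)-z|\le\epsilon$ at the three points $Z_{(1)},Z_{(\hat k)},Z_{(n)}$. Also $\phi''=\phi'(c-\hat c\phi')$. So $\phi'$ solves a scalar autonomous equation and is monotone, and $\phi(z)-z$ is convex or concave. The three points are within $1/100$ of $0,1,3$, so comparison with chords gives $|\phi(z)-z|\le6\epsilon$ on $[Z_{(1)},Z_{(n)}]$.

Thus $|d_n-F|\le3\epsilon$ on $[Y_1,Y_n]$, and the loss on $\Omega$ is at most $9\epsilon^2W+2\epsilon^2$. Since $P(\epsilon>s,\ \Omega)\le3e^{-ns/2}$, the Cauchy–Schwarz inequality completes the proof. $\square$

Two questions remain open here. We have not found the sharp constant in the threshold (1.3). Nor have we decided whether, without condition (1.2), some finite number of intervals gives exact minimaxity for a general $n$.

## REFERENCES

AGGARWAL, O. P. (1955). Some minimax invariant procedures for estimating a cumulative distribution function. *Ann. Math. Statist.* **26** 450–462.

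DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

GRAVIN, N., SUN, E. and TANG, Z. G. (2023). Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.

JAFARI JOZANI, M., LEBLANC, A. and MARCHAND, É. (2014). On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions. arXiv:1308.1815.

KIEFER, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28** 573–601.

MILLAR, P. W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. Verw. Gebiete* **48** 233–252.

MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.* **32** 938–949.

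READ, R. R. (1972). The asymptotic inadmissibility of the sample distribution function. *Ann. Math. Statist.* **43** 89–95.

YU, Q. (1992). Minimax invariant estimator of a continuous distribution function. *Ann. Inst. Statist. Math.* **44** 729–735.

YU, Q. and CHOW, M.-S. (1991). Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.* **19** 935–951.

YU, Q. and PHADIA, E. (1992). Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss. *Ann. Statist.* **20** 2192–2195.
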